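\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[left=2.5cm,right=2.5cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Td}{\mathbb{T}^d}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\Zd}{\mathbb{Z}^d}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\fm}{f^{(m)}}
\newcommand{\fest}{\widehat{f}^{(m)}}
\newcommand{\betam}{\beta^{(m)}}
\newcommand{\best}{\widehat{\beta}^{(m)}}

\begin{document}

\title{A level-set proof of the convergence rates of needlet estimators
for density derivatives on the $d$-torus}
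\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the bounds of Durastanti
and Turchi on the $L^p$-risk of hard and soft thresholding needlet estimators
for the partial derivatives of a density on the $d$-dimensional torus. We
bound the measure of the set where the error exceeds a given height by one
application of Chebyshev's inequality. The regular and the sparse rates then
come from integrating a single power function. The factor $(\log n)^p$ of the
original bound disappears, except for one logarithm on the boundary between
the two zones. A short proof of the minimax lower bound is included.
\end{abstract}

\begin{itemize}
\item \textbf{Keywords and Phrases:} Needlets, thresholding, density
derivatives, weak-type inequalities, Besov spaces, minimax rates.
\item \textbf{AMS Classification:} 62G07, 62G20, 42C40.
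\end{itemize}

\section{Introduction and background}\label{sec:intro}

The derivatives of a probability density locate its modes and drive
clustering methods such as the mean shift (see \citealp{fukunaga}). They have
been estimated by wavelets on the line \citep{prakasa} and by kernels on the
torus $\Td$ \citep{dimarzio}. \citet{dt} estimated them on $\Td$ by
thresholding in a frame of needlets, a system which was introduced on the
sphere by \citet{npw} and applied there to density estimation by
\citet{bkmp}. Their main theorem states that this estimator attains the
minimax $L^p$-rate over Besov balls, up to logarithmic factors, for every
$1\le p\le\infty$. The rate has one form for small $p$ (the regular zone) and
another for large $p$ (the sparse zone).

Their proof follows \citet{djkp96} and \citet{bkmp}, and the same scheme is
still in use (see, for example, \citealp{ds}). The bias is separated from the
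stochastic error. The latter is divided into four sums, according to the
sizes of the true and the empirical coefficients, and two of these are divided
again at an optimal resolution level. The pieces are estimated once in each
zone, and $p=\infty$ needs a further argument. Logarithms are lost on the way;
\citet[Remark 12]{bkmp} accept this loss in order to avoid a more intricate
proof.

A shorter route is known for wavelet bases. \citet{donoho} and \citet{djkp95}
work on an event where the noise in every coefficient is below the threshold,
which makes the problem deterministic; see also \citet{dj} and
\citet{devore} for related coefficientwise bounds. It remains to maximize the
$\ell^p$-error over an $\ell^r$-ball at each resolution level, to find the
worst level, which depends on the zone, and to recombine the levels in $L^p$.
For variational estimators, the corresponding step is an appeal to an
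interpolation inequality of Gagliardo--Nirenberg type
\citep{nemirovski,glm,alm}.

The goal of this paper is to remove that remaining work. We keep the reduction
to a deterministic problem, but we estimate no resolution level in $L^p$.
Given a height $t>0$, we cut the error $w$ at a frequency below which it is
uniformly at most $t/2$, and apply Chebyshev's inequality to the rest. This
gives
\[
\operatorname{meas}\{|w|>t\}\le C\,(U/t)^{p_*},
\]
where $U$ is the regular rate and $p_*$ is the exponent separating the two
zones. The same cut bounds $\|w\|_\infty$. The loss exponent enters only
afterwards, through $\int t^{p-p_*-1}\dd t$: the lower endpoint of this
integral gives the regular rate, and the upper endpoint gives the sparse rate.
There is no extremal problem to solve, no distinction between $p\le r$ and
$p>r$, and no bias rate to compare with the others. Moment bounds for the
coefficients, maximal functions and interpolation theorems are not needed.
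Beyond elementary analysis, we use only Poisson summation and Bernstein's
inequality.

Cutting frequencies at a point which depends on the height is a known device.
It descends from Marcinkiewicz's interpolation argument, and \citet{cx} and
\citet{ledoux} used it to prove Sobolev inequalities; Lemma \ref{lem:level}
below is a needlet version of their argument. In statistics, its closest
relative known to us is due to \citet{gl}, who integrate a pointwise oracle
inequality for a kernel selection rule with the help of the strong maximal
function, and who also find one extra logarithm at $p=p_*$. Our contribution
is to apply the device directly to the thresholding error. The other lemmas
are standard, and the lower bound uses the method of \citet{assouad}. We prove
all of them.

The paper is organized in three further sections. Section \ref{sec:prelim}
recalls needlets and Besov balls, Section \ref{sec:main} defines the
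estimators and states the results, and Section \ref{sec:proofs} contains the
proofs.

\section{Preliminary results}\label{sec:prelim}

Let $\Td=\Rd/2\pi\Zd$, with Lebesgue measure $\rho$, scalar product
$\langle\cdot,\cdot\rangle$ and $L^p$-norms $\|\cdot\|_p$. The functions
$S_\ell(\theta)=(2\pi)^{-d/2}e^{\ii\ell\cdot\theta}$, $\ell\in\Zd$, form an
orthonormal basis of $L^2(\Td)$. For a multi-index $m\in\mathbb{N}_0^d$ we
write $|m|=m_1+\dots+m_d$ and $\fm=D^mf$; for points and frequencies,
$|\cdot|$ is the Euclidean norm. The notation $x\lesssim y$ means $x\le Cy$,
and $x\approx y$ means $x\lesssim y\lesssim x$. The constant $C$ may depend on
the frame and on the fixed parameters $m,s,r,q,R,p,\kappa$ below, but never on
the sample size $n$, the indices $j,k$ or the density $f$.

\subsection{Toroidal needlets and their derivatives}

Fix $B>1$ and a smooth function $b\ge0$, supported in $[B^{-1},B]$, with
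$\sum_{j\ge0}b^2(B^{-j}t)=1$ for $t\ge1$. For each $j\ge0$, take cubature
points $\xi_{j,k}\in\Td$ and weights $\lambda_{j,k}$, $k=1,\dots,K_j$, with
the usual properties (cf.\ \citealp[Section 2]{bkmp}):
\begin{equation}\label{eq:cub}
\lambda_{j,k}\approx B^{-jd},\qquad
\sum_k\lambda_{j,k}S_\ell(\xi_{j,k})=\int_{\Td}S_\ell\dd\rho
\quad\text{for }|\ell|<2B^{j+1}.
\end{equation}
A regular grid with $\lceil 2B^{j+1}\rceil$ points per side is an example.
Taking $\ell=0$ shows that $K_j\approx B^{jd}$. For any
$\phi\in C_c^\infty(\Rd)$, put
\[
\phi_{j,k}(\theta)=\sqrt{\lambda_{j,k}}\sum_{\ell\in\Zd}
\phi(B^{-j}\ell)\,\overline{S_\ell(\xi_{j,k})}\,S_\ell(\theta).
\]
The \emph{needlets} $\psi_{j,k}$ correspond to $\psi(u)=b(|u|)$. They are
real, and their frequencies satisfy $B^{j-1}<|\ell|<B^{j+1}$. Their
derivatives have the same form:
\begin{equation}\label{eq:der}
D^m\psi_{j,k}=B^{j|m|}\phi_{j,k}\qquad\text{with }\phi(u)=(\ii u)^m\psi(u).
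\end{equation}
By \eqref{eq:cub}, every $g\in L^1(\Td)$ satisfies
\begin{equation}\label{eq:rec}
\sum_k\langle g,\psi_{j,k}\rangle\psi_{j,k}
=\sum_{\ell}b^2(B^{-j}|\ell|)\langle g,S_\ell\rangle S_\ell .
\end{equation}
For $g\in L^2(\Td)$, the sum of these functions over $j\ge0$ is therefore $g$
minus its mean.

For a vector $c=(c_k)_{k\le K_j}$ we use the normalized norms
\begin{equation}\label{eq:norm}
\|c\|_{j,p}=B^{jd(\frac12-\frac1p)}\|c\|_{\ell^p},
\qquad\text{which satisfy}\qquad
\|c\|_{j,\infty}\le B^{jd/p}\|c\|_{j,p}.
\end{equation}
The next lemma is the toroidal form of \citet[Lemma 2]{bkmp}.

\begin{lemma}\label{lem:frame}
Fix $\phi\in C_c^\infty(\Rd)$ and $1\le p\le\infty$. For all vectors $c$ and
all $g\in L^p(\Td)$,
\[
\Big\|\sum_kc_k\phi_{j,k}\Big\|_p\lesssim\|c\|_{j,p},\qquad
\big\|(\langle g,\phi_{j,k}\rangle)_k\big\|_{j,p}\lesssim\|g\|_p .
\]
\end{lemma}

\subsection{Besov balls}

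From now on, fix $m\in\mathbb{N}_0^d$, $1\le r\le\infty$, $0<q\le\infty$,
$s>d/r$ and $R>0$, and set
\[
a=|m|+\frac d2,\qquad \sigma=s-\frac dr>0,\qquad p_*=\frac{r(s+a)}{a}.
\]
Write $\beta_{j,k}=\langle f,\psi_{j,k}\rangle$ and
$\betam_{j,k}=\langle\fm,\psi_{j,k}\rangle$. When the index $k$ is omitted,
we mean the vector of all coefficients at level $j$. As in \citet{dt}, the
Besov ball $\mathcal{B}^{s+|m|}_{r,q}(R)$ is defined by
\[
\Big\|\big(B^{j(s+|m|)}\|\beta_j\|_{j,r}\big)_{j\ge0}\Big\|_{\ell^q}\le R .
\]
Let $\F$ be the set of probability densities in this ball.

\begin{lemma}\label{lem:besov}
Every $f\in\F$ has a version in $C^{|m|}(\Td)$, and
\[
\|f\|_\infty+\|\fm\|_\infty\lesssim1,\qquad
\|\betam_j\|_{j,r}\lesssim B^{-js}.
\]
\end{lemma}

\section{Local thresholding and the level sets of the error}\label{sec:main}

\subsection{The estimators}

Let $X_1,\dots,X_n$, $n\ge3$, be independent with density $f\in\F$. Given a
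constant $\kappa\ge1$, define
\[
\eps=\sqrt{\frac{\log n}{n}},\qquad
\tau_j=\kappa B^{j|m|}\eps,\qquad
J=\Big\lfloor\frac{1}{d+2|m|}\log_B\frac{n}{\log n}\Big\rfloor .
\]
The only property of $J$ that we need is
\begin{equation}\label{eq:J}
B^{-a}<\eps B^{Ja}\le1 .
\end{equation}
Let $\eta$ be either the hard rule
$\eta(y,\tau)=y\mathbf{1}_{\{|y|\ge\tau\}}$ or the soft rule
$\eta(y,\tau)=\operatorname{sign}(y)(|y|-\tau)_+$. Both satisfy
\begin{equation}\label{eq:eta}
|\eta(y,\tau)-y|\le\tau,\qquad \eta(y,\tau)=0\quad\text{if }|y|<\tau .
\end{equation}
The empirical coefficients and the estimator are
\[
\best_{j,k}=\frac{(-1)^{|m|}}{n}\sum_{i=1}^nD^m\psi_{j,k}(X_i),\qquad
\fest=\frac{\mathbf{1}_{\{m=0\}}}{(2\pi)^d}
+\sum_{j=0}^{J-1}\sum_k\eta\big(\best_{j,k},\tau_j\big)\psi_{j,k}.
\]
For $m\ne0$ this is exactly the estimator of \citet{dt}. For $m=0$ we have
added the known mean of $f$, as in \citet{bkmp}; this is necessary because
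needlets have mean zero.

\subsection{A probabilistic result on the empirical coefficients}

\begin{lemma}\label{lem:prob}
Let $\Omega$ be the event that $|\best_{j,k}-\betam_{j,k}|\le\tau_j/2$ for
all $j<J$ and all $k$. Then
\[
\Pr(\Omega^c)\lesssim n^{1-\gamma\kappa},
\]
where $\gamma>0$ depends only on the frame, on $m$ and on an upper bound for
$\|f\|_\infty$.
\end{lemma}

\subsection{The main results}

For $1\le p<\infty$, let
\begin{equation}\label{eq:alpha}
\alpha_p=\begin{cases}
\dfrac{ps}{2(s+a)}&\text{if }p\le p_*\quad\text{(regular zone)},\\[2ex]
\dfrac{p\sigma+d}{2(\sigma+a)}&\text{if }p>p_*\quad\text{(sparse zone)},
\end{cases}
\qquad\text{and let}\quad\alpha_\infty=\frac{\sigma}{2(\sigma+a)} .
\end{equation}
The condition $p\le p_*$ reads $r\ge(2|m|+d)p/(2(s+|m|)+d)$, and these are the
exponents $\alpha(s,|m|,p,r)$ of \citet[Section 3.3]{dt}. Since
\[
ps(\sigma+a)-(p\sigma+d)(s+a)=d\Big(\frac{pa}{r}-s-a\Big),
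\]
the two expressions for $\alpha_p$ agree at $p=p_*$, and $\alpha_p$ is always
the smaller one. In particular, $\alpha_p\le p/2$.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $1\le p\le\infty$. For every sufficiently large $\kappa$, and for both
hard and soft thresholding,
\begin{align*}
\sup_{f\in\F}\Ex\|\fest-\fm\|_p^p
&\lesssim(\log n)^{\mathbf{1}_{\{p=p_*\}}}
\Big(\frac{n}{\log n}\Big)^{-\alpha_p}&&\text{if }p<\infty,\\
\sup_{f\in\F}\Ex\|\fest-\fm\|_\infty
&\lesssim\Big(\frac{n}{\log n}\Big)^{-\alpha_\infty}&&\text{if }p=\infty.
\end{align*}
\end{theorem}

This contains the main theorem of \citet{dt}, whose first bound carries the
factor $(\log n)^p$ for every $p$. It rests on the following deterministic
lemma, in which $p$ does not appear.

\begin{lemma}[Level sets]\label{lem:level}
Let $w=\sum_{j\ge0}\sum_ku_{j,k}\psi_{j,k}$, where
\begin{equation}\label{eq:two}
\|u_j\|_{j,\infty}\lesssim\eps B^{ja}\quad\text{and}\quad
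\|u_j\|_{j,r}\lesssim B^{-js}\qquad\text{for all }j\ge0 .
\end{equation}
Then $\|w\|_\infty\lesssim\eps^{\sigma/(\sigma+a)}$. If $r<\infty$, then also,
uniformly in $t>0$,
\begin{equation}\label{eq:weak}
\rho\{|w|>t\}\lesssim\big(\eps^{s/(s+a)}/t\big)^{p_*}.
\end{equation}
\end{lemma}

\begin{remark}
The proof of Theorem \ref{thm:upper} works as soon as $\gamma\kappa\ge2p+1$,
or $\gamma\kappa\ge3$ if $p=\infty$. On the event $\Omega$ it bounds the error
for all $p$ at once. It uses the thresholding rule only through
\eqref{eq:eta}, and the density only through the bounds of Lemma
\ref{lem:besov}.
\end{remark}

The second theorem of \citet{dt} shows that the exponents cannot be improved.
We prove it for arbitrary estimators, that is, for jointly measurable
functions $T(\theta)=T(\theta;X_1,\dots,X_n)$.

\begin{theorem}[Lower bound]\label{thm:lower}
For $1\le p<\infty$,
\[
\inf_T\sup_{f\in\F}\Ex\|T-\fm\|_p^p\gtrsim n^{-\alpha_p},
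\qquad\text{and}\qquad
\inf_T\sup_{f\in\F}\Ex\|T-\fm\|_\infty\gtrsim n^{-\alpha_\infty}.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

\subsection{Auxiliary results on needlets and Besov balls}

\begin{proof}[Proof of Lemma \ref{lem:frame}]
First, a ball of radius $B^{-j}$ contains a bounded number of the points
$\xi_{j,k}$. This is clear for a grid. In general, the polynomial
$P(\theta)=\sum_{|\ell|\le B^j}e^{\ii\ell\cdot\theta}$ has $N\approx B^{jd}$
terms, is real, and is at least $N\cos1\ge N/2$ for $|\theta|\le B^{-j}$. By
\eqref{eq:cub}, $\sum_k\lambda_{j,k}P(\xi_{j,k}-\theta)^2=(2\pi)^dN$ for every
$\theta$. So the points in the ball centered at $\theta$ have total weight
$\lesssim B^{-jd}$, and the claim follows.

Let $\check\phi(y)=(2\pi)^{-d}\int\phi(u)e^{\ii u\cdot y}\dd u$, a Schwartz
function. By Poisson summation,
\[
\phi_{j,k}(\theta)=\sqrt{\lambda_{j,k}}\,B^{jd}\sum_{\nu\in\Zd}
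\check\phi\big(B^j(\theta-\xi_{j,k}-2\pi\nu)\big).
\]
Since $\check\phi$ decays rapidly, and each unit ball of $\Rd$ contains
boundedly many of the points $B^j(\xi_{j,k}+2\pi\nu)$, we obtain
\[
\|\phi_{j,k}\|_1\lesssim B^{-jd/2},\qquad
\sup_\theta\sum_k|\phi_{j,k}(\theta)|\lesssim B^{jd/2}.
\]
This gives the first inequality for $p=\infty$. For $p<\infty$, integrate
H\"older's inequality
\[
\Big|\sum_kc_k\phi_{j,k}\Big|^p\le
\Big(\sum_k|\phi_{j,k}|\Big)^{p-1}\sum_k|c_k|^p|\phi_{j,k}| .
\]
The second inequality is the dual of the first one for the conjugate exponent
$p'$, because $\frac12-\frac1{p'}=-(\frac12-\frac1p)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:besov}]
Let $f_j=\sum_k\beta_{j,k}\psi_{j,k}$. We have
$\|\beta_j\|_{j,r}\le RB^{-j(s+|m|)}$. Hence \eqref{eq:der}, \eqref{eq:norm}
and Lemma \ref{lem:frame} give, for every multi-index $\mu$ with
$|\mu|\le|m|$,
\[
\|D^\mu f_j\|_r\lesssim B^{-js},\qquad
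\|D^\mu f_j\|_\infty\lesssim B^{-j\sigma}.
\]
Thus $(2\pi)^{-d}+\sum_jf_j$ converges in $C^{|m|}(\Td)$ to a function of norm
$\lesssim1$, which by \eqref{eq:rec} has the same Fourier coefficients as $f$.
Levels $i$ and $j$ share no frequency when $|i-j|\ge2$, so
$\betam_{j,k}=\sum_{|i-j|\le1}\langle D^mf_i,\psi_{j,k}\rangle$. The second
inequality of Lemma \ref{lem:frame} now yields
$\|\betam_j\|_{j,r}\lesssim B^{-js}$.
\end{proof}

\subsection{The auxiliary probabilistic result}

We use Bernstein's inequality in the following form (see
\citealp[Chapter 2]{blm}). If $Y_1,\dots,Y_n$ are real, independent and
identically distributed, with $|Y_i|\le M$ and $\Ex Y_i^2\le v$, then
\[
\Pr\Big(\Big|\frac1n\sum_{i=1}^nY_i-\Ex Y_1\Big|>x\Big)
\le2\exp\Big(-\frac{nx^2}{2v+4Mx/3}\Big),\qquad x>0 .
\]

\begin{proof}[Proof of Lemma \ref{lem:prob}]
Integration by parts shows that $\Ex\best_{j,k}=\betam_{j,k}$. Let $j<J$ and
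$Y_i=(-1)^{|m|}B^{-j|m|}D^m\psi_{j,k}(X_i)$. By \eqref{eq:der}, \eqref{eq:J}
and Lemma \ref{lem:frame} with a single nonzero coefficient,
\[
|Y_i|\lesssim B^{jd/2}\le\eps^{-1},\qquad \Ex Y_i^2\lesssim\|f\|_\infty .
\]
Taking $x=\kappa\eps/2$ and recalling that $\kappa\ge1$, we get
\[
\Pr\big(|\best_{j,k}-\betam_{j,k}|>\tau_j/2\big)
\le2\exp\Big(-\frac{\kappa^2\log n}{C(\|f\|_\infty+\kappa)}\Big)
\le2n^{-\gamma\kappa},
\]
where $C$ depends only on the frame and on $m$. It remains to sum over the
$\sum_{j<J}K_j\lesssim B^{Jd}\le n$ pairs $(j,k)$.
\end{proof}

\subsection{Main results}

\begin{proof}[Proof of Lemma \ref{lem:level}]
For any real $A>0$, write $w=L_A+H_A$, where $L_A$ is the (possibly empty)
sum over the levels with $B^j\le A$. By Lemma \ref{lem:frame},
\eqref{eq:norm} and \eqref{eq:two}, summing geometric series gives
\[
\|L_A\|_\infty\le C\eps A^a,\qquad
\|H_A\|_\infty\le CA^{-\sigma},\qquad
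\|H_A\|_r\le CA^{-s},
\]
with $C$ independent of $A$. The choice $A=\eps^{-1/(\sigma+a)}$ proves the
bound on $\|w\|_\infty$. Given $t>0$, choose instead $A$ so that
$C\eps A^a=t/2$. By Chebyshev's inequality,
\[
\rho\{|w|>t\}\le\rho\{|H_A|>t/2\}\lesssim t^{-r}A^{-rs}
\approx t^{-r}(\eps/t)^{rs/a}=\big(\eps^{s/(s+a)}/t\big)^{p_*}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By \eqref{eq:rec}, the error is
$w=\fest-\fm=\sum_{j,k}u_{j,k}\psi_{j,k}$, where
\[
u_{j,k}=\eta\big(\best_{j,k},\tau_j\big)\mathbf{1}_{\{j<J\}}-\betam_{j,k}.
\]

We first check that \eqref{eq:two} holds on $\Omega$. Let $j<J$. By
\eqref{eq:eta}, $|u_{j,k}|\le3\tau_j/2$, which is the first condition.
Moreover, if $|\betam_{j,k}|<\tau_j/2$, then $|\best_{j,k}|<\tau_j$ and so
$u_{j,k}=-\betam_{j,k}$. In every case, therefore,
$|u_{j,k}|\le3|\betam_{j,k}|$. This is also true for $j\ge J$, so Lemma
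\ref{lem:besov} gives the second condition at all levels. For $j\ge J$ the
first condition follows from the second, since
$\|u_j\|_{j,\infty}\lesssim B^{-j\sigma}\le1\lesssim\eps B^{ja}$ by
\eqref{eq:norm} and \eqref{eq:J}.

Lemma \ref{lem:level} thus applies on $\Omega$. Put $U=\eps^{s/(s+a)}$ and
$V=C\eps^{\sigma/(\sigma+a)}$, with a constant $C\ge1$ such that
$\|w\|_\infty\le V$ on $\Omega$; note that $U\le V$. This is the required
bound on $\Omega$ if $p=\infty$, and also if $r=\infty$, for then $\sigma=s$.
For finite $p$ and $r$, we bound $\rho\{|w|>t\}$ by $(2\pi)^d$ when $t\le U$
and by \eqref{eq:weak} when $t>U$:
\begin{align*}
\|w\|_p^p=p\int_0^Vt^{p-1}\rho\{|w|>t\}\dd t
&\lesssim U^p+U^{p_*}\int_U^Vt^{p-p_*-1}\dd t\\
&\lesssim\begin{cases}
U^p&\text{if }p<p_*,\\
U^p\log n&\text{if }p=p_*,\\
U^{p_*}V^{p-p_*}&\text{if }p>p_*.
\end{cases}
\end{align*}
These are the stated rates. Indeed, $U^p=\eps^{2\alpha_p}$ for $p\le p_*$.
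Since the two expressions in \eqref{eq:alpha} agree at $p_*$, we have
$U^{p_*}=\eps^{(p_*\sigma+d)/(\sigma+a)}$, and hence
$U^{p_*}V^{p-p_*}\approx\eps^{2\alpha_p}$ for $p>p_*$.

Outside $\Omega$ a crude bound is enough. We always have
$|\eta(\best_{j,k},\tau_j)|\le\|D^m\psi_{j,k}\|_\infty+\tau_j\lesssim B^{ja}$,
so Lemmas \ref{lem:frame} and \ref{lem:besov} give
\[
\|w\|_\infty\lesssim1+\sum_{j<J}B^{j(a+d/2)}\lesssim B^{2Ja}\le n .
\]
Let $z=p$ if $p<\infty$ and $z=1$ otherwise, and take $\gamma\kappa\ge2z+1$.
By Lemma \ref{lem:prob},
$\Ex[\|w\|_p^z\mathbf{1}_{\Omega^c}]\lesssim n^{z+1-\gamma\kappa}\le n^{-z}$,
which is negligible because $\alpha_p\le z/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We perturb the uniform density by $N$ bumps of width $h$, for each of the two
choices
\[
\text{(i)}\quad h^{s+a}=n^{-1/2},\ \ N=\lfloor h^{-d}\rfloor;
\qquad\qquad
\text{(ii)}\quad h^{\sigma+a}=n^{-1/2},\ \ N=1 .
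\]
In both cases $h\le1$, $Nh^d\le1\le nh^d$, and
\begin{equation}\label{eq:budget}
n^{-1/2}h^{-s-a}(Nh^d)^{1/r}\le1 .
\end{equation}
Fix a real, nonzero $g\in C_c^\infty((0,1)^d)$ with $\int g=0$. Since $g$ has
compact support, $D^mg\not\equiv0$. Choose disjoint cubes
$Q_i=\theta_i+(0,h)^d\subset\Td$, $i=1,\dots,N$, and for
$\omega\in\{-1,1\}^N$ put
\[
g_i(\theta)=\frac{\delta}{\sqrt{nh^d}}\,
g\Big(\frac{\theta-\theta_i}{h}\Big),\qquad
f_\omega=(2\pi)^{-d}+\sum_{i=1}^N\omega_ig_i .
\]
Here $\delta>0$ is a small constant, independent of $n$. If it is small
enough, every $f_\omega$ is a density bounded below by $(2\pi)^{-d}/2$.

Let us check that $f_\omega\in\F$. For an integer $L\ge0$, the function
$\phi(u)=(-|u|^2)^{-L}\psi(u)$ belongs to $C_c^\infty(\Rd)$, and
$\psi_{j,k}=B^{-2Lj}\Delta^L\phi_{j,k}$, where $\Delta$ is the Laplacian. By
integration by parts, Lemma \ref{lem:frame} and \eqref{eq:budget}, the needlet
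coefficients of $f_\omega$ satisfy
\[
B^{j(s+|m|)}\|\beta_j\|_{j,r}
\lesssim B^{j(s+|m|-2L)}\Big\|\sum_i\omega_i\Delta^Lg_i\Big\|_r
\lesssim\delta\,(B^jh)^{s+|m|-2L}.
\]
Take $L=0$ when $B^jh\le1$, and a fixed $L>(s+|m|)/2$ otherwise. The resulting
sequence has $\ell^q$-norm $\lesssim\delta$, so $f_\omega\in\F$ for small
$\delta$.

Let $P_\omega$ be the joint density of the sample under $f_\omega$, and let
$\omega'$ differ from $\omega$ only in coordinate $i$. Then
$\chi^2:=\int(f_{\omega'}-f_\omega)^2/f_\omega\lesssim\delta^2/n$, so that
$\chi^2\le1/(2n)$ for small $\delta$. By the Cauchy--Schwarz inequality,
\[
\Big(\int|P_{\omega'}-P_\omega|\Big)^2
\le\int\frac{(P_{\omega'}-P_\omega)^2}{P_\omega}=(1+\chi^2)^n-1\le1,
\]
and thus $\int\min(P_\omega,P_{\omega'})\ge1/2$. For $\theta\in Q_i$, the
triangle inequality now gives
\[
\Ex_\omega|T(\theta)-\fm_\omega(\theta)|
+\Ex_{\omega'}|T(\theta)-\fm_{\omega'}(\theta)|
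\ge\tfrac12|\fm_\omega(\theta)-\fm_{\omega'}(\theta)|=|D^mg_i(\theta)| .
\]
Averaging over $\omega$, we find that, for every $\theta\in\Td$,
\[
2^{-N}\sum_\omega\Ex_\omega|T(\theta)-\fm_\omega(\theta)|
\ge\frac12\Big|\sum_iD^mg_i(\theta)\Big| .
\]
Take $L^p$-norms, $1\le p\le\infty$, and apply Minkowski's inequality:
\[
\max_\omega\Ex_\omega\|T-\fm_\omega\|_p
\ge\frac12\Big\|\sum_iD^mg_i\Big\|_p
\approx n^{-1/2}h^{-a}(Nh^d)^{1/p}.
\]
The right-hand side is of order $n^{-s/(2(s+a))}$ in case (i) and
$n^{-(\sigma+d/p)/(2(\sigma+a))}$ in case (ii). Case (ii) proves the claim for
$p=\infty$. For $p<\infty$, use (i) in the regular zone and (ii) in the sparse
zone, together with Jensen's inequality.
\end{proof}

\end{document}
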